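\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem*{Theorem*}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}

\title{Gaussian Tensor Ensembles\\ from the Fewest Conditional Independences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bonnin's extension of Maxwell's theorem characterizes the Gaussian orthogonal tensor ensemble by invariance and independence of the entries. For a positive density, independence means that every two entries are conditionally independent given the others. We determine how many of these relations are needed for an invariant real symmetric tensor with a density, of order $p\geq 2$ and dimension $N\geq 2$. The least number that characterizes the ensemble is exactly $\lfloor p/2\rfloor$. When $N\geq 3$, the single relation between two diagonal entries already forces a Gaussian law. When $N=2$, we construct counterexamples to this last statement for every $p\geq 3$. We also give unitary and symplectic versions.
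\end{abstract}

\section{Introduction and main results}

\subsection{Gaussian distributions and conditional independence}

Independence and continuous symmetry are rarely compatible. Maxwell \cite{maxwell} found that, for vectors, they meet only at the Gaussian laws. Porter and Rosenzweig \cite{porter,mehta} proved the same for matrices, and Bonnin \cite{bonnin} for tensors of any order. His proof starts from a positive density $e^{-V}$ whose potential $V$ is a sum of functions of one entry each. Equivalently, every two entries are \emph{conditionally independent given all the others}. A real symmetric tensor of order $p$ and dimension $N$ has $D=\binom{N+p-1}{p}$ distinct entries, so the hypothesis consists of $\binom D2$ relations. We ask how many of them can be removed.

\begin{Theorem*}[main, orthogonal case]
Let $p,N\geq 2$, and consider the orthogonally invariant real symmetric random tensors of order $p$ and dimension $N$ that have a density.
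\begin{itemize}\itemsep=0pt
\item[--] The conditional independence of $H_{1,\dots,1}$ and $H_{2,\dots,2}$ given the other entries forces a Gaussian law if and only if $N\geq 3$ or $p=2$.
\item[--] The least number of pairs of entries whose conditional independence characterizes the Gaussian orthogonal tensor ensemble is $\lfloor p/2\rfloor$.
\end{itemize}
\end{Theorem*}

The density is not assumed to be positive or continuous, and no moment is required. The two statements are different because, for $p\geq 2$, an invariant Gaussian tensor may have correlated entries.

Apart from \cite{bonnin}, the closest earlier result concerns vectors: an elliptical density with a conditional independence is Gaussian, see \cite{baba,rossell}. There the potential is a function of a single invariant. We do not know of an earlier conditional version for invariant matrices or tensors. Other variants of Maxwell's theorem, such as \cite{letac,baldi}, weaken the symmetry and keep full independence. Dimension two is also exceptional in Letac's theorem \cite{letac}.

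\subsection{Tensors and Gaussian ensembles}

Throughout, $p\geq 1$, $N\geq 2$ and $q=\lfloor p/2\rfloor$. Let $\F$ be $\R$, $\C$ or the quaternions $\mathbb H$, with $p$ even if $\F\neq\R$. Let $\G$ be the compact group of $N\times N$ matrices over $\F$ such that $U^*U=I_N$. For $u\in\F^N$, we set
\[
[u]=u^{\otimes p}\quad\text{if }\F=\R,\qquad [u]=(uu^*)^{\otimes p/2}\quad\text{otherwise}.
\]
The second tensor power is taken over $\R$, in the Euclidean space of hermitian matrices with scalar product $\operatorname{Re}\Tr(XY)$. Our space of tensors is
\[
\T=\operatorname{span}_{\R}\bigl\{[u]\colon u\in\F^N\bigr\},\qquad D=\dim\T,
\]
with the Frobenius norm and the Lebesgue measure. The group acts isometrically by $U\cdot[u]=[Uu]$, and a random tensor is \emph{invariant} if this action preserves its law. A tensor $K$ is determined by the polynomial $K(u)=\langle K,[u]\rangle$, and its diagonal entries are $K_{i,\dots,i}=K(e_i)$. We write $\tr$ for the contraction of the last two legs. It maps $[u]$ to $|u|^2[u]$, the latter being of order $p-2$.

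\begin{Remark}
For $\F=\R$, $\T$ is the space $\mathcal S^{(p)}(N)$ of real symmetric tensors. For $p=2$, we get the three classical spaces of matrices. For $\F\neq\R$ and $p\geq 4$, we depart from the spaces of \cite{bonnin}, which are not stable under the group. For example, hermitian tensors are required there to have a symmetric real part. For $p=4$ and $u=(e_1+\mathrm ie_2)/\sqrt2$, the tensor $[u]$ lies in the orbit of $[e_1]$, but $[u]_{1,1,2,2}=1/4$ and $[u]_{1,2,1,2}=-1/4$. Our $\T$ is the smallest stable space containing the real symmetric tensors.
\end{Remark}

\noindent\textbf{Gaussian ensembles.}
Let $\mathcal I$ be the tensor with $\mathcal I(u)=|u|^p$ if $p$ is even, and $\mathcal I=0$ if $p$ is odd. Since $\G$ is transitive on the sphere, $\mathcal I$ spans the tensors fixed by $\G$. We say that $H$ belongs to the \emph{Gaussian ensemble} if its density is
\[
K\mapsto\exp\bigl(-a\fro K^2+b\langle K,\mathcal I\rangle+c\bigr),\qquad a>0,\quad b,c\in\R.
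\]
For $\F=\R$, $\langle K,\mathcal I\rangle$ is the paired trace and this is the Gaussian orthogonal tensor ensemble. For $p=2$, we obtain the GOE, GUE and GSE, up to scaling and a shift.

\medskip\noindent\textbf{Relations.}
The lower bound will hold for a notion that allows any system of orthogonal coordinates.

\begin{Definition}
A \emph{relation} is a pair $(X,Y)$ of nonzero orthogonal tensors. A random tensor $H$ \emph{satisfies} it if $\langle H,X\rangle$ and $\langle H,Y\rangle$ are conditionally independent given the projection of $H$ on $\{X,Y\}^\perp$.
\end{Definition}

A smooth positive density $e^{-V}$ satisfies $(X,Y)$ if and only if $\partial_X\partial_YV=0$. In particular, the Gaussian ensemble satisfies every relation. The \emph{diagonal relation} $([e_1],[e_2])$ says that $H_{1,\dots,1}$ and $H_{2,\dots,2}$ are conditionally independent given the other entries.

For $0\leq j\leq q$, let $E_j\in\T$ be the tensor such that $\langle K,E_j\rangle$ is the entry $K_{1,\dots,1,2,\dots,2}$ with $2j$ indices equal to $2$. Thus
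\[
E_j(u)=u_1^{p-2j}u_2^{2j}\quad\text{if }\F=\R,\qquad E_j(u)=|u_1|^{p-2j}|u_2|^{2j}\quad\text{otherwise}.
\]
We have $E_0=[e_1]$ and $E_j\perp E_0$ for $j\geq1$. If $p$ is even, then $E_q=[e_2]$.

\subsection{Complete trace invariants}

Let $\F=\R$. A $p$-regular multigraph $G$ defines a trace invariant $\mathfrak m_G(K)$, obtained by placing $K$ at each vertex and contracting along the edges. Its \emph{rank} is the number of vertices. We call $\mathfrak m_G$ \emph{complete} if any two distinct vertices of $G$ are joined by at least one edge. Loops are allowed, and the empty graph gives the constant $1$. A complete invariant has rank at most $p+1$.

In \cite{bonnin}, only the bouquet and the melon survive in the potential. Both are complete, and so are the triangle $\Tr(K^3)$ for $p=2$ and the tetrahedron for $p=3$.

\begin{Theorem}\label{thm:graphs}
Let $\F=\R$, $p\geq1$ and $N\geq2$.
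\begin{itemize}\itemsep=0pt
\item[\rm(i)] An invariant probability density satisfies the diagonal relation if and only if it equals $e^{-V}$ almost everywhere, with $V$ a linear combination of complete trace invariants.
\item[\rm(ii)] If $N\geq3$, a linear combination of complete trace invariants of the same rank $n\geq3$ either vanishes identically or takes both signs.
\end{itemize}
\end{Theorem}

The tetrahedral interaction of the $\mathrm O(N)^3$ tensor model is known to be indefinite for $N\geq 3$, see for instance \cite[Table~4]{multiscalar}. Part (ii) is a statement of this kind for symmetric tensors, valid for all orders, all ranks $n\geq3$ and all coupling constants.

\subsection{Conditional Maxwell theorems}

\begin{Theorem}[one relation]\label{thm:one}
Let $\F\in\{\R,\C,\mathbb H\}$, with $p$ even if $\F\neq\R$.
\begin{itemize}\itemsep=0pt
\item[\rm(i)] If $N\geq3$ or $p\leq2$, every invariant random tensor that has a density and satisfies the diagonal relation is Gaussian.
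\item[\rm(ii)] If $N=2$ and $p\geq3$, there is a nonzero invariant quartic form $W\geq0$ such that the density proportional to $\exp(-\fro K^2-W(K))$ satisfies the diagonal relation.
\end{itemize}
\end{Theorem}

\begin{Theorem}[least number of relations]\label{thm:count}
Let $\F\in\{\R,\C,\mathbb H\}$ and $p\geq2$, with $p$ even if $\F\neq\R$.
\begin{itemize}\itemsep=0pt
\item[\rm(i)] Any family of fewer than $q=\lfloor p/2\rfloor$ relations is satisfied by an invariant Gaussian tensor that has a density and does not belong to the Gaussian ensemble.
\item[\rm(ii)] Assume that $\F=\R$, or $N\geq3$, or $p=2$. An invariant random tensor with a density belongs to the Gaussian ensemble if and only if it satisfies the $q$ relations $(E_0,E_j)$, $1\leq j\leq q$.
\end{itemize}
\end{Theorem}

In particular, among invariant matrix laws with a density, the GOE, GUE and GSE are characterized in every dimension $N\geq2$ by the conditional independence of $H_{1,1}$ and $H_{2,2}$.

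\begin{Remark}
Three real examples show the role of the hypotheses.
\begin{itemize}\itemsep=0pt
\item[--] The density is needed. Let $p\geq2$, $N\geq3$ and $H=[u]$ with $u$ uniform on the sphere. Then $H_{1,\dots,1}=H_{1,\dots,1,2}H_{1,\dots,1,3}/H_{1,\dots,1,2,3}$, so the diagonal relation and all the $(E_0,E_j)$ hold trivially.
\item[--] The conditioning is needed. The diagonal entries of a standard Wishart matrix are mutually independent.
\item[--] The choice of the pair matters. For even $p$, the potential $\fro K^2+\langle K,\mathcal I\rangle^4$ satisfies the relation between two entries unless both occur in the paired trace. For fixed $p$, the proportion of pairs for which it fails is $O(N^{-p})$.
\end{itemize}
\end{Remark}

\section{Proof of the one-relation theorem}

\subsection{Warm-up: Matrices with a smooth density}

Consider an invariant real symmetric matrix with a smooth positive density $e^{-V}$ that satisfies the diagonal relation. By invariance, $\partial_{[u]}\partial_{[v]}V=0$ whenever $u\perp v$. On diagonal matrices all the mixed derivatives of $V$ vanish, so $V(K)=\Tr\psi(K)$ for a smooth function $\psi$. Now take $u,v=(e_1\pm e_2)/\sqrt2$ at a diagonal matrix with first entries $\lambda\neq\mu$. Second order perturbation theory gives
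\[
\frac{\psi''(\lambda)+\psi''(\mu)}2=\frac{\psi'(\lambda)-\psi'(\mu)}{\lambda-\mu}.
\]
The trapezoidal rule is thus exact for $\psi''$, and $\psi$ is a polynomial of degree at most three. Integrability of $e^{-V}$ removes the cubic term.

The general proof has the same two stages: the potential is a polynomial, and integrability bounds its degree. For $p\geq3$ the equation has solutions of degree four, so parity no longer settles the second stage.

\subsection{The general case}

We call a real polynomial $W$ on $\T$ \emph{split} if
\[
\partial_{[u]}\partial_{[v]}W=0\qquad\text{whenever }u^*v=0.
\]
Homogeneous components and directional derivatives of a split polynomial are split. For a form $W$ of degree $n$, we write $W(K_1,\dots,K_n)$ for the symmetric multilinear form with $W(K,\dots,K)=W(K)$, and we set
\[
B_W(u_1,\dots,u_n)=W([u_1],\dots,[u_n]),\qquad u_1,\dots,u_n\in\F^N.
\]
When $\F=\R$, the map $W\mapsto B_W$ is a bijection onto the symmetric polynomials that are homogeneous of degree $p$ in each $u_i$. In that case we extend $[u]=u^{\otimes p}$, $W$, $B_W$ and the scalar product $u\cdot v$ polynomially to complex arguments.

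We need three statements. Their proofs follow that of the theorems. Let $\G_0$ be the identity component of $\G$.

\begin{Proposition}\label{prop:poly}
Let $(X,Y)$ be a relation such that each of the orbits $\G_0\cdot X$ and $\G_0\cdot Y$ spans $\T$. An invariant probability density that satisfies $(X,Y)$ equals $e^{-V}$ almost everywhere, where $V$ is an invariant polynomial.
\end{Proposition}

\begin{Lemma}\label{lem:div}
Let $\F=\R$. A form $W$ of degree $n$ is split if and only if $\prod_{i<j}(u_i\cdot u_j)$ divides $B_W$. In particular, a nonzero split form has degree at most $p+1$.
\end{Lemma}

\begin{Proposition}\label{prop:pos}
Let $N\geq3$. A nonnegative split form of degree $n\geq3$, invariant or not, is zero.
\end{Proposition}

\begin{proof}[Proof of Theorem~\ref{thm:one}(i)]
The group $\G_0$ is transitive on the sphere, so Proposition~\ref{prop:poly} applies to the diagonal relation. The density is $e^{-V}$, where $V$ is an invariant polynomial with $\partial_{[e_1]}\partial_{[e_2]}V=0$. As $\G$ is transitive on orthonormal pairs, $V$ is split.

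Let $W$ be the component of $V$ of highest degree $n$. If $W$ were negative somewhere, then $e^{-V}\geq1$ would hold on a set of infinite measure. Hence $W\geq0$ and $n$ is even.

If $N\geq3$, Proposition~\ref{prop:pos} gives $n\leq2$. If $p\leq2$ and $\F=\R$, Lemma~\ref{lem:div} gives $n\leq3$, hence $n\leq2$. If $p=2$ and $\F\neq\R$, we apply that lemma to the restriction of $W$ to real symmetric matrices, which is nonzero by invariance and the spectral theorem. In all cases $V$ is quadratic, and the law is Gaussian.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graphs}]
By the beginning of the previous proof, and by Proposition~\ref{prop:pos} applied to $\pm W$, it suffices to show that the complete trace invariants span the invariant split polynomials.

For a multigraph $G$ on $\{1,\dots,n\}$, the polynomial $B_{\mathfrak m_G}$ is the symmetrization of $\prod_{\{i,j\}\in E(G)}(u_i\cdot u_j)$. Thus complete invariants are split, by Lemma~\ref{lem:div}. Conversely, let $W$ be an invariant split form. The quotient $B_W/\prod_{i<j}(u_i\cdot u_j)$ is an $\mathrm O(N)$-invariant polynomial in $n$ vectors, hence a polynomial in their scalar products \cite{weyl}. Keeping the monomials of the correct multidegree, we write $B_W$ as a combination of products over the edges of $p$-regular multigraphs in which all vertices are adjacent. Symmetrization concludes the proof.
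\end{proof}

The first step of the next proof is a regularity argument of Steinhaus type, familiar from functional equations \cite{jarai}. The use of the Nullstellensatz in the third step is classical for overdetermined systems, see \cite{smith}.

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
Write $X_U=U\cdot X$ and $Y_U=U\cdot Y$. Let $\ell\colon\T\to\C$ be a nonzero $\R$-linear map. The functions $\ell(X_U)$ and $\ell(Y_U)$ are real analytic and nonzero on the connected group $\G_0$. Therefore
\begin{equation}\label{eq:generic}
\ell(X_U)\,\ell(Y_U)\neq0\qquad\text{for Haar almost every }U\in\G_0.
\end{equation}

Let $f$ be a finite Borel version of the density. By conditional independence, some version factorizes as a function of $s$ times a function of $t$ on each plane $K+sX+tY$. For $\omega=(U,s,t)$, put $h_1(\omega)=sX_U$, $h_2(\omega)=tY_U$ and $h_3=h_1+h_2$. By invariance, for every $\omega$ and almost every $K$,
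\begin{equation}\label{eq:rect}
f(K)f(K+h_3)=f(K+h_1)f(K+h_2).
\end{equation}
Let $V=-\ln f\in(-\infty,+\infty]$ and $\mathcal A_M=\{|V|\leq M\}$. Whenever \eqref{eq:rect} holds,
\begin{equation}\label{eq:prop}
K+h_1,\ K+h_2,\ K+h_3\in\mathcal A_M\quad\Longrightarrow\quad K\in\mathcal A_{3M}.
\end{equation}
Let $\Omega$ be the open set of points near which $V$ is essentially bounded.

\emph{Step 1: $\Omega$ is not empty.} Take independent triples $\omega_k=(U_k,s_k,t_k)$, $1\leq k\leq D$, uniform on $\G_0\times[-1,1]^2$. For a word $\mathbf i\in\{1,2,3\}^D$, set $Z_{\mathbf i}=\sum_kh_{i_k}(\omega_k)$. By \eqref{eq:generic}, choosing one of $X_{U_k}$, $Y_{U_k}$ for each $k$ almost surely gives a basis of $\T$. Conditioning on the $U_k$, we see that each $Z_{\mathbf i}$ has a density. It is also bounded.

Choose $M$ such that $\mathcal A_M$ has a Lebesgue density point $K_0$. By absolute continuity of the laws of the $Z_{\mathbf i}$,
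\[
\sup_{\fro{K-K_0}\leq\varepsilon}\ \sum_{\mathbf i}\mathbb P(K+\varepsilon Z_{\mathbf i}\notin\mathcal A_M)\longrightarrow0\qquad\text{as }\varepsilon\to0.
\]
Fix $\varepsilon$ for which this supremum is less than one. For every $K$ in the ball, all the $3^D$ points $K+\varepsilon Z_{\mathbf i}$ lie in $\mathcal A_M$ with positive probability. By Fubini's theorem, for almost every $K$, implication \eqref{eq:prop} almost surely holds at each point $K+\varepsilon\sum_{k<l}h_{i_k}(\omega_k)$, with the increments $\varepsilon h_i(\omega_l)$. Applying it for $l=D,\dots,1$ gives $|V(K)|\leq3^DM$. Thus $K_0\in\Omega$.

\emph{Step 2: $\Omega=\T$.} Otherwise, the largest open ball $\mathcal B\subset\Omega$ centered at $K_0$ has a boundary point $K_1\notin\Omega$. By \eqref{eq:generic}, there is $U$ such that neither $X_U$ nor $Y_U$ is orthogonal to $K_0-K_1$. For small $s,t$ of suitable signs, the three points $K_1+h_i$ lie in $\mathcal B$. Then \eqref{eq:prop} shows that $K_1\in\Omega$, a contradiction.

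\emph{Step 3: $V$ is a polynomial.} The function $V$ is now locally integrable. Taking logarithms in \eqref{eq:rect} gives $\partial_{X_U}\partial_{Y_U}V=0$ in the sense of distributions, for all $U$. By \eqref{eq:generic}, the symbols $\ell\mapsto\ell(X_U)\ell(Y_U)$ of these operators have no common complex zero except $0$. By the Nullstellensatz, the ideal they generate contains all the monomials of some degree $r$. All the derivatives of $V$ of order $r$ therefore vanish. So $V$ is almost everywhere equal to a polynomial, which is invariant because the law is.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:div}]
Since the $[u]$ span $\T$, the form $W$ is split if and only if $B_W$ vanishes at the real zeros of each $u_i\cdot u_j$, $i<j$. This quadratic form has rank $2N\geq4$, so it is irreducible over $\C$. It has smooth real zeros, so its real zeros are Zariski dense in its complex zeros. Vanishing is thus equivalent to divisibility. These factors are pairwise coprime, and comparing degrees in $u_1$ gives $n-1\leq p$.
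\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pos}]
We start with $\F=\R$. Fix $N$, and take a counterexample $W$ with $n$ minimal and then $p$ minimal. The degree $n$ is even, and $p\geq n-1\geq3$.

\emph{Step 1: null directions.} Let $x,y\in\R^N$ be orthonormal, and set $a=x+\mathrm iy$ and $b=x-\mathrm iy$. Since $a\cdot a=b\cdot b=0$, Lemma~\ref{lem:div} gives $\partial_{[a]}^2W=\partial_{[b]}^2W=0$. Put $A=\partial_{[a]}\partial_{[b]}W$, which is a real split form of degree $n-2$. For $K\in\T$ and $z\in\C$, the tensor $K+z[a]+\bar z[b]$ is real, and
\[
0\leq W(K+z[a]+\bar z[b])=W(K)+2\operatorname{Re}\bigl(z\,\partial_{[a]}W(K)\bigr)+|z|^2A(K).
\]
It follows that $A\geq0$ and that
\begin{equation}\label{eq:kernel}
A(K)=0\quad\Longrightarrow\quad\partial_{[a]}W(K)=0.
\end{equation}

\emph{Step 2: $A=0$.} If $n>4$, this follows from the minimality of $n$. Let $n=4$. Then $A(K)=12\,W([a],[b],K,K)$ is a nonnegative quadratic form. Its zero set is a subspace $\mathcal N$, whose complexification $\mathcal N_\C$ is the kernel of the complex bilinear form $W([a],[b],\cdot,\cdot)$. By \eqref{eq:kernel} and polarization,
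\begin{equation}\label{eq:three}
W([a],K,K',K'')=0\qquad\text{for all }K,K',K''\in\mathcal N_\C.
\end{equation}
Since $N\geq3$, there is a real unit vector $e$ orthogonal to $x$ and $y$. Set $b_\delta=b+\delta e$. We have $b\cdot b_\delta=0$, so Lemma~\ref{lem:div} gives $[b_\delta]\in\mathcal N_\C$ for every $\delta$.

Fix $w\in\R^N$ and expand $[e+sw]=\sum_{j=0}^ps^jK_j$. We prove by induction on $m\geq0$ that $K_m\in\mathcal N$. Assume that $K_j\in\mathcal N$ for all $j<m$, and consider
\[
F_\delta(s,t)=B_W(a,b_\delta,e+sw,e+tw)=\sum_{j,k}s^jt^k\,W([a],[b_\delta],K_j,K_k).
\]
By \eqref{eq:three}, $F_\delta$ belongs to the ideal $(s^m,t^m)$ of $\C[s,t]$, which is the whole ring if $m=0$. Two of the factors given by Lemma~\ref{lem:div} are $b_\delta\cdot(e+sw)$ and $b_\delta\cdot(e+tw)$. Hence
\[
F_\delta(s,t)=(\delta+s\,b_\delta\cdot w)(\delta+t\,b_\delta\cdot w)\,R_\delta(s,t),
\]
where $R_\delta(s,t)$ is a polynomial in $(\delta,s,t)$. For $\delta\neq0$, the first two factors are invertible modulo $(s^m,t^m)$, so $R_\delta\in(s^m,t^m)$. This means that certain coefficients of $R_\delta$ vanish, and it remains true at $\delta=0$ by continuity. Therefore
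\[
F_0=(b\cdot w)^2\,st\,R_0\in\bigl(s^{m+1},t^{m+1}\bigr).
\]
The coefficient of $s^mt^m$ in $F_0$ is $A(K_m)/12$, so $K_m\in\mathcal N$ and the induction is complete. Taking $s=1$, we get $[e+w]\in\mathcal N$ for every $w$. These tensors span $\T$, so $A=0$.

\emph{Step 3: lowering the order.} By \eqref{eq:kernel}, $\partial_{[a]}W=0$. Every complex vector $u$ with $u\cdot u=0$ is a multiple of some $a$ as in Step 1. So $B_W$ vanishes on the complex zeros of the irreducible polynomial $u_1\cdot u_1$, and by symmetry
\[
B_W=B_{W'}\prod_{i=1}^n(u_i\cdot u_i)
\]
for a nonzero form $W'$ of degree $n$ on $\mathcal S^{(p-2)}(N)$. In other words, $W=W'\circ\tr$. The form $W'$ is split by Lemma~\ref{lem:div}, and it is nonnegative because $\tr$ is onto. This contradicts the minimality of $p$.

\medskip\noindent\textbf{Unitary and symplectic cases.}
Let $W$ be a counterexample with $n$ minimal, and let $u,v\in\F^N$. Multiplying $v$ on the right by a unit scalar does not change $[v]$, so we may assume that $u^*v$ is real. The Gram--Schmidt process then gives $U\in\G$ such that $u,v\in U\R^N$. The form $K\mapsto W(U\cdot K)$ on $\mathcal S^{(p)}(N)\subset\T$ is nonnegative and split, hence zero by the real case. Thus
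\begin{equation}\label{eq:plane}
W(s[u]+[v])=0\qquad\text{for all }u,v\in\F^N,\ s\in\R.
\end{equation}
Fix $u$, and let $r$ be the largest integer such that $L=\partial_{[u]}^rW$ is not zero. The form $L$ is split. It is nonnegative, since $L(K)/r!$ is the limit of $s^{-r}W(K+s[u])$ as $s\to+\infty$.

If $r\geq1$, the minimality of $n$ forces $L$ to have degree $0$ or $2$. By \eqref{eq:plane}, $L$ vanishes at every $[v]$. A nonnegative form of degree $0$ or $2$ that vanishes on a spanning set is zero, which is a contradiction. Hence $\partial_{[u]}W=0$ for every $u$, and $W=0$.
\end{proof}

\subsection{Counterexamples in dimension two}

\begin{proof}[Proof of Theorem~\ref{thm:one}(ii)]
Let $N=2$. It suffices to find a nonzero invariant quartic form $W\geq0$ with $\partial_{[e_1]}\partial_{[e_2]}W=0$.

\medskip\noindent\textbf{Odd order.}
Here $\F=\R$ and $p\geq3$. Identify $\R^2$ with $\C$, and define real linear maps $z,w\colon\T\to\C$ by $z([u])=|u|^{p-1}u$ and $w([u])=|u|^{p-3}u^3$. This is possible because both are homogeneous polynomials of degree $p$ on $\R^2$. Set
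\[
W=3|z|^4+3|z|^2|w|^2+2\operatorname{Re}\bigl(z^3\bar w\bigr)=2|z|^4+2|z|^2|w|^2+\bigl|z^2+\bar zw\bigr|^2.
\]
This form is nonnegative, and $W([e_1])=8$. Rotations act by $(z,w)\mapsto(e^{\mathrm i\theta}z,e^{3\mathrm i\theta}w)$ and one reflection acts by conjugation, so $W$ is invariant.

The images of $[e_1]$ and $[e_2]$ under $(z,w)$ are $(1,1)$ and $(\mathrm i,-\mathrm i)$. With $P=\partial_z+\partial_{\bar w}$, the corresponding derivatives are $P+\bar P$ and $\mathrm i(P-\bar P)$. Now
\[
P^2W=6\bigl(z^2+\bar z^2+z\bar w+\bar zw\bigr)
\]
is real, so $\partial_{[e_1]}\partial_{[e_2]}W=\mathrm i(P^2-\bar P^2)W=0$.

\medskip\noindent\textbf{Even order.}
Here $p\geq4$ and $\F$ is arbitrary. For a unit vector $u\in\F^2$, let
\[
x(u)=\bigl(|u_1|^2-|u_2|^2,\ 2u_1\bar u_2\bigr)\in\R\oplus\F=\R^d.
\]
Up to a constant factor, $x(u)$ is the traceless part of $uu^*$ in orthonormal coordinates. So it is linear in $uu^*$, and $\G$ acts on it by orthogonal transformations.

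There is a linear map $K\mapsto(y,M)$, with $y\in\R^d$ and $M$ a real symmetric $d\times d$ matrix, that sends $[u]$ to $(x(u),x(u)x(u)^{\mathsf T})$ for every unit $u$. Indeed, one applies $x$ to one or two factors of $(uu^*)^{\otimes p/2}$ and takes the trace of the others. With $\tau=\Tr M$, set
\[
W=|y|^4+|y|^2\bigl(\fro M^2+\tau^2\bigr)+4\tau\,y^{\mathsf T}My+\tau^2\fro M^2.
\]
This form is invariant, and $W([e_1])=8$. It is nonnegative, because
\[
W=\fro{yy^{\mathsf T}+\tau M}^2+|My+\tau y|^2+\bigl(|y|^2\fro M^2-|My|^2\bigr).
\]
The vector $x=x(e_1)=-x(e_2)$ has norm one. Let $\partial_y$ be the derivative in $y$ in the direction $x$, and $\partial_M$ the derivative in $M$ in the direction $xx^{\mathsf T}$. Direct differentiation gives
\[
\partial_y^2W=\partial_M^2W=4|y|^2+8(x\cdot y)^2+2\fro M^2+2\tau^2+8\tau\,x^{\mathsf T}Mx.
\]
Hence $\partial_{[e_1]}\partial_{[e_2]}W=(\partial_M+\partial_y)(\partial_M-\partial_y)W=0$.
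\end{proof}

\section{Least number of relations}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:count}(i)]
Consider the invariant quadratic forms $Q_k(K)=\fro{\tr^kK}^2$, $0\leq k\leq q$. They are linearly independent, since
\[
Q_k\bigl([e_1],[e_1\cos\theta+e_2\sin\theta]\bigr)=\cos^{p-2k}\theta.
\]
Let $(X_i,Y_i)$, $1\leq i\leq m$, be relations, with $m<q$. The $m$ linear equations $Q(X_i,Y_i)=0$ have a nonzero solution $Q$ in the span of $Q_1,\dots,Q_q$. They also hold for $Q_0$, because $X_i\perp Y_i$.

For small $\varepsilon>0$, the form $Q_0+\varepsilon Q$ is positive definite and is not a multiple of $Q_0$. The Gaussian density proportional to $\exp(-Q_0-\varepsilon Q)$ is invariant, satisfies the $m$ relations, and is not in the Gaussian ensemble.
\end{proof}

\subsection{Matching upper bound}

When $p$ is odd, the diagonal relation is not among the $(E_0,E_j)$. When $N=2$ and $p\geq3$, it does not force a Gaussian law. For $\F=\R$, the next lemma deals with both difficulties.

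\begin{Lemma}\label{lem:fourier}
Let $\F=\R$ and $p\geq2$. Let $Q$ be a symmetric bilinear form on $\T$, not necessarily invariant, such that $Q(U\cdot E_0,U\cdot E_j)=0$ for all $U\in\G$ and $1\leq j\leq q$. Then $(u\cdot v)^{p-1}$ divides $Q([u],[v])$.
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:count}(ii)]
The Gaussian ensemble satisfies all relations. Conversely, consider an invariant density that satisfies $(E_0,E_j)$ for $1\leq j\leq q$.

\emph{Step 1: the law is Gaussian.} If $p=2$, or if $p$ is even and $N\geq3$, this follows from Theorem~\ref{thm:one}(i), since $E_q=[e_2]$. It remains to treat $\F=\R$ and $p\geq3$.

The orbit $\G_0\cdot E_q$ spans $\T$. This is clear for even $p$. For odd $p$, the number $p\langle K,U\cdot E_q\rangle$ is the derivative of $u\mapsto K(u)$ at $Ue_2$ in the direction $Ue_1$. If it vanishes for all $U\in\G_0$, the odd function $K(u)$ is constant on the sphere, and $K=0$.

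Proposition~\ref{prop:poly}, applied to $(E_0,E_q)$, shows that the potential $V$ is an invariant polynomial. Let $W$ be a nonzero homogeneous component of $V$ of degree $n\geq2$. Then $\partial_{U\cdot E_0}\partial_{U\cdot E_j}W=0$ for all $U$ and all $j\geq1$. Lemma~\ref{lem:fourier} applies to $W(\cdot,\cdot,[u_3],\dots,[u_n])$ for all $u_3,\dots,u_n$, so $(u_1\cdot u_2)^{p-1}$ divides $B_W$. By symmetry, so does $\prod_{i\geq2}(u_1\cdot u_i)^{p-1}$. Comparing degrees in $u_1$ gives $(n-1)(p-1)\leq p$, hence $n=2$.

\emph{Step 2: the covariance.} We now have an invariant potential of degree two. Its linear part is a multiple of $\langle\cdot,\mathcal I\rangle$. Subtract from its quadratic part a multiple of $\fro\cdot^2$ so that the remainder $Q$ vanishes at $E_0$. Then $Q(E_0,E_j)=0$ for all $0\leq j\leq q$.

Write $Q(E_0,\cdot)=\langle Z,\cdot\rangle$ with $Z\in\T$. The tensor $Z$ is fixed by the stabilizer $\G_1$ of $E_0$. The polynomial $Z(se_1+te_2)$, for real $s,t$, is homogeneous of degree $p$ and even in $t$. With $u'=(u_2,\dots,u_N)$, it follows that $Z(u)$ is a combination of the polynomials $u_1^{p-2j}|u'|^{2j}$, where $u_1$ is replaced by $|u_1|$ if $\F\neq\R$.

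These polynomials are positive multiples of the averages of the $E_j(u)$ over $\G_1$. Since $Z$ is fixed by $\G_1$ and orthogonal to each $E_j$, it is orthogonal to these averages, and so $Z=0$. By invariance, $Q([u],\cdot)=0$ for all $u$. Thus $Q=0$, and the law belongs to the Gaussian ensemble.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fourier}]
Fix an orthonormal pair $u,v$. Set $u_\theta=u\cos\theta+v\sin\theta$ and $\Phi(\theta,\phi)=Q([u_\theta],[u_\phi])$. If $Ue_1=u_\theta$ and $Ue_2=u_{\theta+\pi/2}$, the binomial formula gives
\[
[u_{\theta+\delta}]+[u_{\theta-\delta}]=2\sum_{j=0}^q\binom p{2j}\cos^{p-2j}\delta\,\sin^{2j}\delta\ \,U\cdot E_j.
\]
Therefore
\[
\Phi(\theta,\theta+\delta)+\Phi(\theta,\theta-\delta)=2\Phi(\theta,\theta)\cos^p\delta.
\]
Write $\Phi(\theta,\theta+\delta)=\sum_ke^{\mathrm ik\theta}\Phi_k(\delta)$, a finite sum in which the $\Phi_k$ are trigonometric polynomials. By symmetry, $\Phi(\theta,\theta-\delta)=\Phi(\theta-\delta,\theta)$. Comparing Fourier coefficients in $\theta$, we obtain
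\[
\bigl(1+e^{-\mathrm ik\delta}\bigr)\Phi_k(\delta)=2\Phi_k(0)\cos^p\delta.
\]
The first factor has at most a simple zero at $\delta=\pi/2$, so every $\Phi_k$ vanishes there to order at least $p-1$. Taking $\theta=0$, we find that $Q([u],[v+su])=O(s^{p-1})$ as $s\to0$, for every orthonormal pair $u,v$.

Suppose now that $Q([u],[v])=(u\cdot v)^rC(u,v)$, with $C$ a polynomial and $0\leq r<p-1$. The estimate shows that $C$ vanishes on orthonormal pairs, hence on all orthogonal pairs by homogeneity. As in Lemma~\ref{lem:div}, $u\cdot v$ divides $C$. Induction on $r$ finishes the proof.
\end{proof}

\end{document}
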